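\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DX}{D_{\X}}
\newcommand{\DU}{D_{\U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning across Data Owners with Noiseless Personalization:\\ Tight Privacy and Optimal Rates for Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint differential privacy allows each data owner to train its personalized parameters without noise, while a shared parameter is trained privately. We show that this has a cost, and we determine it. One record moves its owner's personalized parameters, and these change the shared gradients of all the owner's other records. For $H$-smooth convex losses, we prove that DP-SGD with $s$ personalized steps of size $\eta$ needs its noise multiplied by about $\sqrt{1+H\eta s}$, up to the level that protects entire owners, and that this suffices. We also show that the algorithm of Huang et al.\ (2023), which uses the standard noise, is not private.

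No algorithm that outputs one shared parameter avoids this cost. We determine the record-level minimax excess population loss up to logarithmic factors for every $H$, and attain it in one pass over the data. Besides the usual privacy cost $\beta$, the rate has a term which, with many owners, scales as $\beta^{2/3}$ for smooth losses and as $\beta^{1/2}$ without smoothness. This term disappears if owners may fine-tune the shared parameter.
\end{abstract}

\section{Introduction}

Hospitals, banks and online platforms each hold records about many people. When such data owners train a model together, a common design is to share one part of the model and personalize the rest. An owner's personalized part is never shown to anyone else. It is therefore tempting to train that part without noise and to spend the privacy budget on the shared part alone.

Huang, Jiang, Liu, Mahdian, Mao and Mirrokni \cite{HJL23} formulated this problem for stochastic convex optimization (SCO) under joint differential privacy (joint-DP) \cite{KPRU14}. Their model separates the \emph{owner}, who receives a model, from the \emph{users}, who are protected. They proposed running DP-SGD with the usual noise on the shared coordinates and none on the personalized ones, and they asked for better upper bounds and for lower bounds.

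Separating owners from users creates a new way for information to escape. Changing one record changes the owner's personalized parameters. From then on, every other record of that owner contributes a different gradient to the shared parameter. When the whole owner is the unit of privacy, this effect is already paid for. When the unit is one record, the usual sensitivity calculation misses it. This paper determines how large the effect is and whether a better algorithm can avoid it.

\subsection{Our Contributions}

\paragraph{Problem setting.}
There are $n$ owners. Owner $j$ has a dataset $\calS_j$ of $m$ independent records from a distribution $\mathcal P_j$, and $N=nm$. Each owner has personalized parameters $x_j\in\X\subset\R^k$, and there is one shared parameter $u\in\U\subset\R^\ell$. The domains are compact and convex, with diameters at most $\DX$ and $\DU$, where $0<\DX\le\DU$. For each record $z$, the loss $h(\cdot,\cdot,z)$ is convex, $L$-Lipschitz and $H$-smooth on $\R^k\times\R^\ell$. We allow $H=\infty$, which means no smoothness assumption. Let
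\[
f_j(x_j,u)=\E_{z\sim\mathcal P_j}[h(x_j,u,z)],\qquad f(x,u)=\frac1n\sum_{j=1}^n f_j(x_j,u).
\]
The excess population loss of an output $(\hat x,\hat u)$ is $\E f(\hat x,\hat u)-\min_{\X^n\times\U}f$. Joint-DP protects each record of owner $j$ from anyone who sees $\hat u$ and all $\hat x_i$ with $i\neq j$. As in \cite{HJL23}, we seek bounds that do not depend on $k$.

\paragraph{The privacy of DP-SGD.}
Our first result gives the noise that DP-SGD needs when the personalized parameters receive none.

\begin{theorem}[DP-SGD, Informal]\label{thm:sgd_informal}
Suppose each owner takes $s$ noiseless steps of size $\eta\le1/H$ on its personalized parameters. Multiplying the standard noise of Poisson-sampled DP-SGD by a factor of order $\sqrt{1+\min\{H\eta s,m^2\}}$ gives joint-DP. In the worst case this much noise is necessary, up to a factor $O(\sqrt{\log(1/\delta)})$.
\end{theorem}

The formal statement is Theorem~\ref{thm:sgd}. It needs no strong convexity, and it allows every shared iterate to be published. Proposition~\ref{prop:attack} shows that the algorithm of \cite{HJL23} can reveal a single record almost surely. The privacy claim in their Theorem~3.1 is therefore false.

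\paragraph{The optimal rate.}
If the personalized and shared problems did not interact, their optimal rates would add up to
\begin{equation}\label{eq:alpha0}
\alpha_0=\frac{L\DX}{\sqrt m}+\frac{L\DU}{\sqrt{N}}+\beta,
\qquad\text{where}\quad \beta=\frac{L\DU\sqrt\ell}{\eps N}.
\end{equation}
Our main result is that the interaction costs exactly one more term,
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{\big(H\DX^2\beta^2\big)^{1/3},\ \big(L\DX\beta\big)^{1/2},\ \frac{\sqrt n\,\DX}{\DU}\,\beta\Big\}.
\end{equation}

\begin{theorem}[Minimax rate, Informal]\label{thm:main_informal}
Let $m^{-1/2}\le\eps\le1$, $0<\delta\le1/N$ and $m\ge18\log(2N)$. Up to factors logarithmic in $N$ and $1/\delta$, the optimal excess population loss under record-level $(\eps,\delta)$ joint-DP is
\[
\min\{L\DU,\ \alpha_0+\Lambda\}.
\]
It is attained with at most one gradient evaluation per record. The gradients are those of $h$ if $H\le L^2/(\alpha_0+\Lambda)$, and those of its Moreau envelope otherwise.
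\end{theorem}

The two directions are Theorems~\ref{thm:upper} and~\ref{thm:lower}. In ordinary private SCO, smoothness affects the running time but not the minimax rate \cite{BFTT19,FKT20}. Here it changes the exponent of the privacy cost.

\paragraph{Fine-tuning.}
Suppose each owner may deploy its own copy $u_j$ of the shared parameter. Then the optimal rate is $\min\{L\DU/\sqrt m,\alpha_0\}$ for every $H$ (Theorem~\ref{thm:ft}). Without privacy, tying the copies together does not change the minimax rate. Under joint-DP it can make the rate polynomially worse.

\paragraph{Techniques.}
The privacy proofs treat the squared distance between two runs as an energy. A changed record injects a bounded amount of it. Whenever the two runs compute different gradients on the same record, they use up energy proportional to the squared difference. This bounds the total leakage over the run. The lower bound uses the personalized parameters as a lever, so that a weak signal in $x_j$ exerts a much stronger force on one block of $u$.

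\subsection{Related Work}

The closest work is \cite{HJL23}, whose record-level bound is $\tilde O\big(RL(N^{-1/2}+\sqrt\ell/(\eps N))\big)$ with $R=(n\DX^2+\DU^2)^{1/2}$. This is what one gets by keeping only the last entry of \eqref{eq:Lambda}. Our algorithm thus recovers their bound up to logarithms. It improves on the bound polynomially when there are many owners.

Other work on personalization under joint-DP \cite{JRS21,BWD22,ABS24} protects an owner's entire dataset, so the effect studied here does not arise. Liu, Hu, Wu and Smith \cite{LHWS22} protect records within silos, and add noise to the personalized models as well. Privacy amplification by iteration \cite{FMTT18} also concerns a hidden state, but that state receives noise.

Lowy and Liu \cite{LL25} study private bilevel optimization with a strongly convex inner problem. They obtain bounds that depend on its condition number and not on its dimension. Their lower bound ties the hidden variable to a multiple of the released one, and our lever builds on this idea. In our problem the learner is free to break the tie at a price limited by $L$ and $H$. This limit, together with a division of the owners into groups, produces the exponents in \eqref{eq:Lambda}.

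We use several known tools: phased SGD with output perturbation \cite{FKT20}, the non-expansiveness of gradient steps \cite{HRS16}, Moreau smoothing \cite{BFTT19}, and fingerprinting \cite{BUV14} with Beta priors \cite{SU17}. Lower bounds for SCO with some unprotected records appear in \cite{UMB24}. Our fine-tuning algorithm uses the Moreau-envelope objective of \cite{DTN20}.

\section{Preliminaries}

Norms are Euclidean, $\log$ is the natural logarithm, and $\Pi$ denotes projection. The letters $c,C$ denote positive universal constants. Unless stated otherwise, $0<\eps\le1$ and $0<\delta\le1/2$.

\begin{definition}[Indistinguishability]
We write $X\approx_{\eps,\delta}Y$ if every event $E$ satisfies $\Pr[X\in E]\le e^\eps\Pr[Y\in E]+\delta$, and likewise with $X$ and $Y$ exchanged.
\end{definition}

\begin{definition}[Joint differential privacy]
An algorithm with output $(\hat x,\hat u)$ is $(\eps,\delta)$ joint-DP if, for every $j$ and all neighboring datasets that differ at owner $j$, the two distributions of $(\hat u,(\hat x_i)_{i\ne j})$ are $(\eps,\delta)$-indistinguishable.
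\end{definition}

\paragraph{Neighboring datasets.}
Neighbors differ by the replacement of one record. Section~\ref{sec:user} treats users with several records.

We need two standard facts. In the first, only the total sensitivity along each transcript has to be bounded (cf.\ \cite{FZ21}).

\begin{lemma}[Adaptive Gaussian mechanism]\label{lem:gauss}
Let $Y_t=a_t(Y_{<t})+\xi_t$ and $Y'_t=a'_t(Y'_{<t})+\xi_t$ for $t\le T$, with independent $\xi_t\sim\calN(0,\sigma^2I)$. Suppose $\sum_t\|a_t(y_{<t})-a'_t(y_{<t})\|^2\le\Delta^2$ for every sequence $y$. If $\sigma\ge3\Delta\sqrt{\log(1/\delta)}/\eps$, then $Y\approx_{\eps,\delta}Y'$.
\end{lemma}

\begin{proof}
Put $d_t=a_t(Y_{<t})-a_t'(Y_{<t})$. The log-likelihood ratio at $Y$ is at most $Z+\Delta^2/(2\sigma^2)$, where $Z=\sum_t\ip{d_t}{\xi_t}/\sigma^2$. For every $\lambda$ we have $\E\exp(\lambda Z-\lambda^2\sum_t\|d_t\|^2/(2\sigma^2))=1$, so $\E e^{\lambda Z}\le e^{\lambda^2\Delta^2/(2\sigma^2)}$. Hence $Z\le(\Delta/\sigma)\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$, and then the ratio is at most $\eps$. The other direction is symmetric.
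\end{proof}

\begin{lemma}[Subsampled Gaussian mechanism \cite{ACG16,BDRS18}]\label{lem:subsample}
In each of $T$ rounds, release the sum of a vector determined by the earlier releases, noise $\calN(0,\sigma^2I)$, and, independently with probability $q$, a vector of norm at most $L$ determined by the earlier releases and one protected record. If $\eps\le cq^2T$ and $\sigma\ge CLq\sqrt{T\log(1/\delta)}/\eps$, the releases are $(\eps,\delta)$-indistinguishable under replacement of that record.
\end{lemma}

\section{$(\eps,\delta)$ Joint-DP Algorithms}

\subsection{Joint-DP in One Pass}

\noindent\textbf{Phased SGD with hidden personalization.}
The server runs SGD on all parameters in phases. After each phase it perturbs the average of $u$ and discards the personalized parameters. It posts only the final $\hat u$, and each owner then fits $\hat x_j$ locally. The algorithm therefore works in the billboard model used in \cite{HJL23}.

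Let $\alpha=\alpha_0+\Lambda$, and set
\[
\bar H=\min\Big\{H,\frac{L^2}{\alpha}\Big\},\quad
\eta=\frac{\DX^2}{\alpha m},\quad
\gamma=\frac{\DU^2}{\alpha N},\quad
P=\lceil\log_2N\rceil,\quad T=\Big\lceil\frac{N}{8P}\Big\rceil,
\]
\[
\gamma_i=2^{-i}\gamma,\qquad
\Delta_i=2L\gamma_i\Big(1+\sqrt{\min\{\eta/\gamma_i,\ \bar H\eta m\}}\Big),\qquad
\sigma_i=\frac{3\Delta_i\sqrt{\log(1/\delta)}}{\eps}.
\]
By \eqref{eq:alpha0}, we have $\max\{\eta,\gamma\}\le\alpha/L^2\le1/\bar H$.

If $H>\bar H$, we replace $h(\theta,z)$, where $\theta=(x,u)$, by its Moreau envelope $\min_{\theta'}\{h(\theta',z)+\frac{\bar H}2\|\theta-\theta'\|^2\}$. The envelope is convex, $L$-Lipschitz and $\bar H$-smooth, and it is within $L^2/(2\bar H)=\alpha/2$ of $h$ everywhere. So we may assume that $h$ is $\bar H$-smooth.

\begin{algorithm}[h]
\caption{Phased SGD for Joint-DP}\label{alg:phased}
\begin{algorithmic}[1]
\STATE Fix $x_0\in\X$ and $u_0\in\U$. Draw a schedule of $PT$ independent uniform owners.
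\STATE If some owner appears more than $m/2$ times, set $u_P=u_0$ and skip the loop.
\FOR{$i=1,\dots,P$}
\STATE Set $u\leftarrow u_{i-1}$, and $x_j\leftarrow x_0$ for all $j$.
\FOR{each of the next $T$ scheduled owners $j$, with its next unused record $z$}
\STATE $(x_j,u)\leftarrow\big(\Pi_\X(x_j-\eta\nabla_xh(x_j,u,z)),\ \Pi_\U(u-\gamma_i\nabla_uh(x_j,u,z))\big)$
\ENDFOR
\STATE Let $\bar u_i$ be the average of the $T$ values of $u$ at which gradients were taken.
\STATE $u_i\leftarrow\Pi_\U(\bar u_i+\xi_i)$, where $\xi_i\sim\calN(0,\sigma_i^2I_\ell)$.
\ENDFOR
\STATE Publish $\hat u=u_P$. Owner $j$ obtains $\hat x_j$ by averaged projected SGD on $h(\cdot,\hat u,z)$, in one pass over its last $\lceil m/2\rceil$ records.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
If $m\ge18\log(2N)$, Algorithm~\ref{alg:phased} is $(\eps,\delta)$ joint-DP and has excess population loss $O\big((\alpha_0+\Lambda)\log^2N\log(1/\delta)\big)$.
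\end{theorem}

Every output has excess loss at most $2L\DU$, which gives the other entry of the minimum in Theorem~\ref{thm:main_informal}.

The proof starts from the usual argument that gradient steps are non-expansive. We keep the term that this argument normally discards.

\begin{lemma}[Dissipation]\label{lem:diss}
Let $g$ be convex and $H$-smooth, and let $0<\eta,\gamma\le1/H$. Put $x_+=\Pi_\X(x-\eta\nabla_xg(x,u))$ and $u_+=\Pi_\U(u-\gamma\nabla_ug(x,u))$, and define $x'_+,u'_+$ from $(x',u')$ in the same way. With $d=\nabla g(x,u)-\nabla g(x',u')$,
\[
\frac{\|x_+-x'_+\|^2}{\eta}+\frac{\|u_+-u'_+\|^2}{\gamma}+\frac{\|d\|^2}{H}
\le\frac{\|x-x'\|^2}{\eta}+\frac{\|u-u'\|^2}{\gamma}.
\]
\end{lemma}

\begin{proof}
Projections are non-expansive. So the first two terms on the left are at most the right side plus
\[
-2\ip{d}{(x-x',u-u')}+\eta\|d_x\|^2+\gamma\|d_u\|^2 .
\]
The inner product is at least $\|d\|^2/H$ by co-coercivity \cite{Bub15}, and the last two terms sum to at most $\|d\|^2/H$.
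\end{proof}

\begin{lemma}[Sensitivity of one phase]\label{lem:sens}
Fix $u_{i-1}$ and a schedule in which no owner appears more than $m/2$ times. Replacing one record used in phase $i$ changes $\bar u_i$ by at most $\Delta_i$.
\end{lemma}

\begin{proof}
Let $j$ own the record, and mark the second run by primes. We track two quantities, the second of which leaves out owner $j$:
\[
\mathcal E=\frac{\|u-u'\|^2}{\gamma_i}+\sum_{b=1}^n\frac{\|x_b-x_b'\|^2}{\eta},
\qquad
W=\Big(\frac{\|u-u'\|^2}{\gamma_i}+\sum_{b\ne j}\frac{\|x_b-x_b'\|^2}{\eta}\Big)^{1/2}.
\]
Both are zero until the changed record is used. Right after that step, $\mathcal E\le\mathcal E_0:=4L^2\max\{\eta,\gamma_i\}$ and $W\le2L\sqrt{\gamma_i}$.

At each later step $t$ the two runs use the same record. Let $d_t$ be the difference of their gradients. By Lemma~\ref{lem:diss}, $\mathcal E$ never increases and $\sum_t\|d_t\|^2\le\bar H\mathcal E_0$. In particular, at all times,
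\begin{equation}\label{eq:s1}
\|u-u'\|\le\sqrt{\gamma_i\mathcal E_0}.
\end{equation}
By the same lemma, a step of an owner other than $j$ does not increase $W$. A step of owner $j$ increases $\|u-u'\|$ by at most $\gamma_i\|d_t\|$, so it increases $W$ by at most $\sqrt{\gamma_i}\|d_t\|$. Owner $j$ takes at most $m$ steps, and Cauchy--Schwarz gives
\begin{equation}\label{eq:s2}
\|u-u'\|\le\sqrt{\gamma_i}\,W\le\gamma_i\Big(2L+\sqrt{m\bar H\mathcal E_0}\Big).
\end{equation}
If $\eta\le\gamma_i$, the bound \eqref{eq:s1} is $2L\gamma_i$. Otherwise the two bounds are $2L\gamma_i\sqrt{\eta/\gamma_i}$ and $2L\gamma_i(1+\sqrt{\bar H\eta m})$. In both cases every iterate moves by at most $\Delta_i$, and so does the average.
\end{proof}

\subsubsection{Record-Level Joint-DP}

We now prove Theorem~\ref{thm:upper}.

\paragraph{Privacy.}
Fix the schedule, which is independent of the data. The changed record is used in at most one phase $i$. Given $u_{i-1}$, the point $u_i$ is $(\eps,\delta)$-private by Lemmas~\ref{lem:gauss} and~\ref{lem:sens}. The personalized parameters are reset after the phase. Hence $\hat u$ and the other owners' outputs depend on the record only through $u_i$.

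\paragraph{Size of the noise.}
We have $\Delta_i^2\le8L^2\gamma_i(\gamma+\min\{\eta,\gamma\bar H\eta m\})$ and $\ell L^2/\eps^2=N^2\beta^2/\DU^2$. Substituting the parameters gives
\[
\ell\sigma_i^2\le72\,\gamma_iN\log\tfrac1\delta\cdot
\Big(\frac{\beta^2}{\alpha}+\min\Big\{\frac{H\DX^2\beta^2}{\alpha^2},\ \frac{L^2\DX^2\beta^2}{\alpha^3},\ \frac{n\DX^2\beta^2}{\DU^2\,\alpha}\Big\}\Big).
\]
Each entry of this minimum is at most $\alpha$ when the corresponding entry of \eqref{eq:Lambda} is. Since $\alpha\ge\max\{\beta,\Lambda\}$, we get
\begin{equation}\label{eq:noise}
\E\|u_i-\bar u_i\|^2\le\ell\sigma_i^2\le144\,\gamma_iN\alpha\log(1/\delta).
\end{equation}

\paragraph{Population loss.}
Let $F(u)=\min_{x\in\X^n}f(x,u)$. This function is $L$-Lipschitz. Let $\bar u_0$ minimize it over $\U$.

Suppose first that every owner has unlimited fresh records and the loop is never skipped. Each step then uses an unbiased gradient of $f$ of norm at most $L$. Condition on the phases before $i$, and take as comparator $\bar u_{i-1}$ together with a minimizer of $f(\cdot,\bar u_{i-1})$. The standard SGD bound, in the norm $(\|x\|^2/\eta+\|u\|^2/\gamma_i)^{1/2}$, gives
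\[
\E[F(\bar u_i)-F(\bar u_{i-1})]
\le\frac{n\DX^2}{2\eta T}+\frac{\E\|u_{i-1}-\bar u_{i-1}\|^2}{2\gamma_iT}+\frac{L^2\max\{\eta,\gamma\}}2 .
\]
Since $N/T\le8P$, the first term is at most $4P\alpha$. The last is at most $\alpha/2$. The middle term is at most $\DU^2/(\gamma T)\le8P\alpha$ for $i=1$, and is $O(P\alpha\log(1/\delta))$ for $i>1$ by \eqref{eq:noise}. Also, $\gamma_PN\alpha=2^{-P}\DU^2\le\DU^2/N$, so \eqref{eq:noise} yields
\[
\E[F(u_P)-F(\bar u_P)]\le12L\DU\sqrt{\log(1/\delta)/N}\le12\alpha\sqrt{\log(1/\delta)}.
\]
Summing these bounds gives $\E F(u_P)-\min_\U F=O(P^2\alpha\log(1/\delta))$.

The real algorithm differs only if some owner is scheduled more than $m/2$ times. The assumption on $m$ gives $PT\le N/4$. By a Chernoff bound, this event has probability at most $ne^{-m/12}\le N^{-1/2}$, so it adds at most $L\DU/\sqrt N\le\alpha$.

Finally, the last $\lceil m/2\rceil$ records of each owner are independent of $\hat u$. The local step therefore gives $\E[f(\hat x,\hat u)-F(\hat u)]=O(L\DX/\sqrt m)=O(\alpha)$. \qed

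\subsubsection{User-Level Joint-DP}\label{sec:user}

Suppose each owner has $r$ users with $m/r$ records each. By group privacy \cite{DR14}, running Algorithm~\ref{alg:phased} with parameters $(\eps r/m,\ \delta r/(3m))$ gives user-level $(\eps,\delta)$ joint-DP. Up to logarithms, Theorem~\ref{thm:upper} then holds with $\beta=L\DU\sqrt\ell/(\eps nr)$. We do not claim that this is optimal when the records of a user are independent.

If users are i.i.d.\ within each owner but a user's records may be arbitrarily dependent, Theorem~\ref{thm:main_informal} gives the optimal rate with $r$ in place of $m$. For the upper bound, treat a user's average loss as one record. For the lower bound, let each user hold copies of a single record.

\subsection{Joint-DP for DP-SGD}

We next analyze DP-SGD itself, where the personalized parameters persist and every round is published. The server may use any update rule.

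\begin{algorithm}[h]
\caption{DP-SGD with Noiseless Personalization}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE Start from fixed points $x_1,\dots,x_n\in\X$ and $u_1\in\U$.
\FOR{$t=1,\dots,T$}
\STATE Select each record independently with probability $q$, and set $g\leftarrow0$.
\FOR{each owner $j$ and each of its selected records $z$, in a fixed order}
\STATE $g\leftarrow g+\nabla_uh(x_j,u_t,z)$, and then $x_j\leftarrow\Pi_\X(x_j-\eta\nabla_xh(x_j,u_t,z))$
\ENDFOR
\STATE Publish $Y_t=g+\calN(0,\sigma^2I_\ell)$, and compute $u_{t+1}$ from $Y_1,\dots,Y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $s=qmT$ be the expected number of steps of one owner, and let $\kappa=\min\{H\eta s,m^2\}$.

\begin{theorem}[Privacy of DP-SGD]\label{thm:sgd}
Let $0<\eta\le1/H$, $\eps\le cq^2T$ and $q\min\{m,T\}\ge C\log(T/\delta)$.
\begin{enumerate}
\item[(a)] If $\sigma\ge CLq\sqrt{T(1+\kappa)\log(1/\delta)}/\eps$, then Algorithm~\ref{alg:sgd} is $(\eps,\delta)$ joint-DP. This holds even if the observer sees all $Y_t$ and the entire trajectories of the other owners.
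\item[(b)] If $\delta\le\eps\le c$ and $0<\sigma<cLq\sqrt{T(1+\kappa)}/\eps$, there are an instance with $k=\ell=1$ and a step size $\gamma>0$ such that, under the rule $u_{t+1}=\Pi_\U(u_t-\gamma Y_t)$, the last shared iterate alone violates $(\eps,\delta)$-privacy.
\end{enumerate}
\end{theorem}

We prove (a) here and (b) in Section~\ref{sec:sgdlower}. Subsampling needs some care, because the personalized parameters remember when the changed record was selected. We deal with this through an intermediate run.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(a)]
Let $\calS$ and $\calS'$ differ in one record of owner $j$, which we call special. In the \emph{frozen run}, the special record still adds its gradient to $g$, but its update of $x_j$ is skipped. By the view of a run we mean $Y_1,\dots,Y_T$ together with the selections of the other owners. The view determines their trajectories.

\emph{Two frozen runs.} Condition on the selections of all records except the special one. The personalized parameters are then the same functions of the earlier releases on $\calS$ and on $\calS'$. By Lemma~\ref{lem:subsample}, the two frozen views are $(\eps/3,\delta/9)$-indistinguishable.

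\emph{A real run and a frozen run on the same data.} By Chernoff bounds, with probability at least $1-\delta/18$ the special record is selected $K\le2qT$ times and owner $j$ has at most $2qm$ selected records in every round. Fix all selections so that this holds, and fix any transcript. The transcript determines the same sequence $u_t$ in both runs, so the other owners contribute identical gradients.

Let $e=\|x_j-x_j'\|/\sqrt\eta$ measure the distance between the runs. For each step of owner $j$, let $d$ be the difference of the two gradients. At an ordinary step, Lemma~\ref{lem:diss} with $u=u'$ gives
\[
e_{\rm new}^2\le e^2-\|d\|^2/H .
\]
At a special step, the skipped update has length at most $\eta L$, so
\[
e_{\rm new}\le\big(e^2-\|d\|^2/H\big)^{1/2}+L\sqrt\eta .
\]
Thus $e\le(i-1)L\sqrt\eta$ before the $i$-th special step, and at that step $e_{\rm new}^2\le e^2-\|d\|^2/H+(2i-1)\eta L^2$. Summing over all steps of owner $j$ gives
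\[
\sum\|d\|^2\le H\eta L^2K^2 .
\]
Let $D_t$ be the difference between the two values of $g$ in round $t$. It is a sum of at most $2qm$ vectors $d_u$, each of norm at most $2L$. Therefore
\[
\sum_t\|D_t\|^2\le\min\big\{2qm\cdot H\eta L^2(2qT)^2,\ T(4qmL)^2\big\}\le16L^2q^2T\kappa .
\]
This holds for every transcript. Apply Lemma~\ref{lem:gauss} with parameters $(\eps/3,\delta/18)$ and average over the selections. The real and frozen views are then $(\eps/3,\delta/9)$-indistinguishable.

We pass from the real run on $\calS$ to the real run on $\calS'$ through the two frozen runs. The three comparisons give parameters $(\eps,3e^{\eps}\delta/9)$, and $3e^\eps\le9$.
\end{proof}

\section{Lower Bounds}

\subsection{Lower Bound for All Algorithms}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m^{-1/2}\le\eps\le1$ and $\delta\le1/N$. For all $L,H,\ell$ and $\DX\le\DU$, there are domains with $k\le\ell$ and a loss on which every $(\eps,\delta)$ joint-DP algorithm has worst-case excess population loss at least $c\min\{L\DU,\alpha_0+\Lambda\}$.
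\end{theorem}

The proof uses only the privacy of $\hat u$. In the hard instances a single $u^*$ is optimal for all owners, as assumed in \cite{HJL23}. We begin with a fingerprinting lemma for weak signals, following \cite{SU17}.

\begin{lemma}[Fingerprinting]\label{lem:fp}
Let $\delta\le1/M$ and
\[
0<\mu\le\frac1{200}\min\Big\{\frac1{\sqrt{m_0+1}},\ \frac{\sqrt k}{\eps M}\Big\}.
\]
There is a random distribution on unit vectors of $\R^k$ whose mean $\theta$ satisfies $\E\|\theta\|^2=\mu^2$ and $\E\|\theta\|\ge\mu/\sqrt3$, with the following property. Let $v$ be a vector of norm at most one computed from $M$ samples. If the computation is $(\eps,\delta)$-private in all but $m_0$ fixed samples, then $\E\ip v\theta\le\mu/10$.
\end{lemma}

\begin{proof}
Define $B$ by $\mu^2=1/(2B+1)$. Draw $\vartheta_1,\dots,\vartheta_k$ independently with density proportional to $(1-\vartheta^2)^{B-1}$ on $[-1,1]$, and let $\theta=\vartheta/\sqrt k$. A sample has independent coordinates in $\{\pm1/\sqrt k\}$ and mean $\theta$. We have $\E\vartheta_1^2=\mu^2$ and $\E\vartheta_1^4\le3\mu^4$, so $\E\|\theta\|^2=\mu^2$ and $\E\|\theta\|^4\le3\mu^4$. H\"older's inequality gives $\E\|\theta\|\ge\mu/\sqrt3$.

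By Beta--Bernoulli conjugacy, $\E[\theta\mid z_1,\dots,z_M]=\sum_iz_i/(M+2B)$. Hence
\begin{equation}\label{eq:fp}
2B\,\E\ip v\theta=\sum_{i=1}^M\E\ip{v}{z_i-\theta}.
\end{equation}
The unprotected samples contribute at most $\sqrt{m_0}$ in total, by Cauchy--Schwarz.

For a protected sample, let $v'$ be the output when $z_i$ is replaced by a fresh sample. Put $X=\ip v{z_i-\theta}$ and $X'=\ip{v'}{z_i-\theta}$. Both lie in $[-2,2]$, while $\E X'=0$ and $\E X'^2\le1/k$. So the positive and negative parts of $X'$ have the same mean, which is at most $1/(2\sqrt k)$. Integrating the privacy inequalities over the tails gives
\[
\E X\le\frac{e^\eps-e^{-\eps}}{2\sqrt k}+4\delta\le\frac{1.2\,\eps}{\sqrt k}+4\delta .
\]
Since $1/(2B)\le2\mu^2$, equation \eqref{eq:fp} yields $\E\ip v\theta\le2\mu^2(\sqrt{m_0}+4+1.2M\eps/\sqrt k)\le\mu/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
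\emph{The terms of $\alpha_0$.} The bounds $cL\DX/\sqrt m$ and $cL\DU/\sqrt N$ are the classical non-private bounds for linear losses \cite{NY83}. For the first, give each owner an independent problem in $x$. For the second, give all owners the same problem in $u$. Next take $h=-L\ip zu$ on a ball of diameter $\DU$. Lemma~\ref{lem:fp} in dimension $\ell$, with $M=N$ and $m_0=0$, gives the bound $c\min\{L\DU,\beta\}$.

It remains to prove the bound $c\Lambda$ when $\Lambda>\max\{\beta,L\DX/\sqrt m\}$. In this case $\Lambda^2\le L\DX\beta$ implies $\Lambda<L\DX$.

\emph{Parameters.} Set
\[
a=\frac\beta\Lambda<1,\qquad \rho=\frac{\DX}2,\qquad
G_0=\Big(\frac{\DU}{a\DX}\Big)^2,\qquad \mu=\frac{\Lambda}{1000L\DX}.
\]
Then $G_0\ge1$, and the last entry of \eqref{eq:Lambda} gives $G_0\le n$. By the definition of $\beta$,
\begin{equation}\label{eq:G0}
\Lambda=L\DX\frac{\sqrt{G_0\ell}}{\eps N}.
\end{equation}
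If $\ell<G_0$, this would give $\Lambda\le L\DX/(\eps m)\le L\DX/\sqrt m$. So $G_0\le\ell$ as well.

Let $G=\lfloor G_0\rfloor$ and $k=\lfloor\ell/G\rfloor$. Divide the owners as evenly as possible into $G$ groups. Each group has $M\le2N/G$ records. By \eqref{eq:G0},
\[
\frac{\sqrt k}{\eps M}\ge\frac{\sqrt{G_0\ell}}{4\eps N}=\frac{\Lambda}{4L\DX}\ge200\mu .
\]
Thus Lemma~\ref{lem:fp} applies to each group with $m_0=0$.

\emph{The instance.} Let $\X\subset\R^k$ be the ball of radius $\rho$. Write $u=(u^1,\dots,u^G)$ with blocks in $\R^k$, fixing any remaining coordinates at zero. Let $\U$ be the product of $G$ balls of radius $a\rho$. Its diameter is $a\DX\sqrt G\le\DU$.

A record is a pair $(g,z)$ of a group index and a unit vector. Each group $g$ independently receives a distribution for $z$ from Lemma~\ref{lem:fp}, with mean $\theta^g$. Define
\[
h(x,u,(g,z))=-\frac L2\ip zx+\psi(ax-u^g),\qquad
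\psi(y)=\max_{\|\nu\|\le L/4}\Big\{\ip\nu y-\frac{\|\nu\|^2}H\Big\}.
\]
The function $\psi$ is nonnegative, convex, $(L/4)$-Lipschitz and $(H/2)$-smooth, and $\psi(0)=0$. The map $(x,u)\mapsto ax-u^g$ has norm at most $\sqrt2$. So $h$ is convex, $L$-Lipschitz and $H$-smooth.

An owner in group $g$ has minimum population loss $-\frac{L\rho}2\|\theta^g\|$. All owners attain their minima together, at $x_j=\rho\theta^g/\|\theta^g\|$ and $u^g=ax_j$.

\emph{The loss of a private algorithm.} Fix an owner $j$ in group $g$. Write $\theta=\theta^g$ and $v=\hat u^g/(a\rho)$. The first two entries of \eqref{eq:Lambda} give
\begin{equation}\label{eq:lever}
\frac{L\mu}{2\rho a^2H}=\frac{\Lambda^3}{1000H\DX^2\beta^2}\le10^{-3},
\qquad
\frac\mu a=\frac{\Lambda^2}{1000L\DX\beta}\le10^{-3}.
\end{equation}
If $\|\theta\|\le20\mu$, the second inequality shows that $\nu=L\theta/(2a)$ is feasible in the definition of $\psi$. This choice cancels the dependence on $x$. If $\|\theta\|>20\mu$, we use $\psi\ge0$ instead. In both cases, for every $x\in\X$,
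\[
f_j(x,\hat u)\ge-\frac{L\rho}2\ip\theta v-\frac{L^2\|\theta\|^2}{4a^2H}-L\rho\|\theta\|\,\mathbf 1\{\|\theta\|>20\mu\}.
\]
So the owner cannot make up for a poor $\hat u$, however it chooses $\hat x_j$.

The vector $v$ is private in the records of group $g$, and the other groups are independent of this one. Hence $\E\ip\theta v\le\mu/10$. Also, $\E[\|\theta\|\mathbf 1\{\|\theta\|>20\mu\}]\le\mu/20$. Together with \eqref{eq:lever}, the expected excess loss of owner $j$ is at least
\[
\frac{L\rho\mu}2\Big(\frac1{\sqrt3}-\frac1{10}-10^{-3}-\frac1{10}\Big)\ge\frac{L\DX\mu}{12}=\frac{\Lambda}{12000}.
\]
Average over $j$. Some fixed choice of the distributions attains at least this expectation.
\end{proof}

\subsection{Lower Bounds for DP-SGD}\label{sec:sgdlower}

The same lever shows that our privacy analysis is tight.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(b)]
Records are bits. All records of $\calS$ are $0$, and $\calS'$ has one special record $1$ at owner $j$. Let $\X=[0,\eta LT]$ and $\U=[-\eta LT,\eta LT]$, and start all parameters at zero. By Chernoff bounds, the following event $E$ has probability at least $1/2$:
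\begin{itemize}
\item the special position is selected at most $2qT$ times in total;
\item it is selected at least $qT/4$ times in the first $\lfloor T/2\rfloor$ rounds;
\item owner $j$ takes at least $s/4$ steps in the remaining rounds.
\end{itemize}
We first consider $\gamma=0$, so that $u_t=0$ throughout.

Suppose $\kappa\ge16$. Let $a=4/\sqrt\kappa$ and $H'=\kappa/(16\eta s)\le H/16$. Let $\phi$ be the Huber function whose derivative is $H'y$ clipped to $[-L/4,L/4]$. The loss
\[
h(x,u,z)=\phi(ax+u)-Lzx/2
\]
is convex, $L$-Lipschitz and $H$-smooth. On $\calS$ all gradients vanish. On $\calS'$ the shared gradients $\phi'(ax_j)$ are nonnegative, and their total $A$ depends only on the selections.

On $E$ we have $x_j\le\eta LqT$, so $H'ax_j\le L\sqrt\kappa/(4m)\le L/4$ and no clipping occurs. Since $\eta H'a^2=1/s$, each step is
\[
x_j\leftarrow(1-1/s)\,x_j+\eta Lz/2 .
\]
By the end of the run, each increment from the first half has lost at least a fraction $1-e^{-1/4}\ge1/5$ of its size. The total amount lost is exactly $\eta aA$. Thus $A\ge LqT/(40a)=LqT\sqrt\kappa/160$ on $E$.

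If $\kappa<16$, take $h=Lzu$ instead, for which $A\ge LqT/4$ on $E$. In either case $A\ge0$ always, and $A\ge A_0:=LqT\sqrt{1+\kappa}/200$ on $E$.

The event $\sum_tY_t>0$ has probability $1/2$ on $\calS$. On $\calS'$ its probability is at least
\[
\frac12+\frac12\Pr\big[0<\calN(0,1)<A_0/(\sigma\sqrt T)\big].
\]
Under the hypotheses of (b), with $c$ small enough, this exceeds $1/2+3\eps>e^\eps/2+\delta$.

Finally, fix the selections and the noise, and let $\gamma\downarrow0$. The gradients are continuous, so $-u_{T+1}/\gamma$ converges to the sum $\sum_tY_t$ just analyzed. That sum has no atom at zero. Hence the event $u_{T+1}<0$ violates privacy for all small enough $\gamma>0$.
\end{proof}

Algorithm~1 of \cite{HJL23} samples differently and allows non-smooth losses, so we treat it directly. It runs for $T=\Theta(N^2)$ steps. Each step draws one uniform record and takes a projected gradient step of size $\eta$ on $(x_j,u)$. Gaussian noise $b_t$ of variance $\sigma^2=L^2T\log(1/\delta)/(\eps N)^2$ is added to the shared gradient only. The output is the average iterate $(\bar x,\bar u)$.

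\begin{proposition}\label{prop:attack}
For every $\eta\in(0,1]$, there are a convex $2$-Lipschitz instance and record-level neighbors on which the two distributions of $\bar u$ have total variation distance $1-o(1)$, as $\eps m/\sqrt{\log(1/\delta)}\to\infty$.
\end{proposition}

\begin{proof}
Use the same datasets $\calS,\calS'$ of bits. Let $a=1/(4T)$ and $0<w\le a\eta/8$. Take $\X=[0,1]$ and $\U=[-w,w]$, start at zero, and let
\[
h(x,u,z)=\max\{0,\ ax+u-2w\}-zx .
\]
(An extra coordinate of $u$ that the loss ignores can give $\U$ any larger diameter.)

While $x_j=0$ the hinge is inactive. So on $\calS$ every shared gradient $g_t$ is zero. On $\calS'$, the first draw of the special record sets $x_j=\eta$. Each later step lowers $x_j$ by at most $\eta a$, so $x_j\ge3\eta/4$ from then on, and the hinge stays active. Thus $g_t=1$ at every later step of owner $j$, and $g_t=0$ at all other steps. With probability $1-o(1)$, at least $T/(4n)$ steps have $g_t=1$.

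Choose $w$ so small that, with probability $1-o(1)$, we have $\eta|g_t+b_t|>2w$ for all $t$. Then $u_{t+1}=-w\,\mathrm{sign}(g_t+b_t)$, and $-\bar u/w$ equals the average of these signs up to $O(1/T)$. Given the sampled indices, the signs are independent, so their average has standard deviation at most $T^{-1/2}$. Its mean is zero on $\calS$. On $\calS'$ its mean is at least $c\min\{1,1/\sigma\}/n$ with probability $1-o(1)$. The claim follows from Chebyshev's inequality, because $\sqrt T\min\{1,1/\sigma\}/n\to\infty$.
\end{proof}

\subsection{Discussions}

To compare the settings, take $L=\DX=\eps=1$, $\DU=\sqrt m$, $n=m^2$ and $\ell=m^4$. Then $\beta=m^{-1/2}$. The table lists the optimal excess population loss up to logarithms. The last column is proved in Appendix~\ref{app:ft}.

\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Each owner & No privacy & Joint-DP, & Joint-DP, & Joint-DP with\\
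alone & & $H=\infty$ & $H=1$ & fine-tuning\\
\hline
$1$ & $m^{-1/2}$ & $m^{-1/4}$ & $m^{-1/3}$ & $m^{-1/2}$\\
\hline
\end{tabular}
\end{center}

The bound stated in \cite{HJL23} is of constant order here. The personalized problem and the private shared problem can each be solved to accuracy about $m^{-1/2}$. Solving them together with one shared parameter is polynomially harder.

The following informal calculation, which the proofs do not use, links our two main theorems. To fit the personalized parameters to accuracy $\alpha$, SGD needs $\eta s\approx\DX^2/\alpha$. Theorem~\ref{thm:sgd} then raises the privacy cost from $\beta$ to $\beta\sqrt{1+H\DX^2/\alpha}$. Setting this equal to $\alpha$ gives $\alpha\approx\beta+(H\DX^2\beta^2)^{1/3}$, which is the first entry of \eqref{eq:Lambda}.

\section{Conclusion}

Personalized parameters that are never published still affect the privacy of the shared ones. For convex losses, we determined the size of this effect in DP-SGD and its cost for the best possible algorithm. The results favor letting owners fine-tune the shared parameters whenever the application allows it.

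Several questions are not settled here. Our rates are for the worst personalized dimension $k$, and smaller rates may hold for small $k$. We have not determined the optimal rate for users who hold many independent records, or which of the logarithmic factors in Theorem~\ref{thm:upper} are needed.

\appendix
\section{Comparison to Collaboration with Fine-Tuning}\label{app:ft}

In this setting owner $j$ outputs its own pair $(\hat x_j,\hat u_j)\in\X\times\U$. Joint-DP protects each record from the pairs of all other owners. The benchmark is unchanged, so the excess loss is $\E\frac1n\sum_jf_j(\hat x_j,\hat u_j)-\min f$.

\begin{theorem}[Fine-tuning]\label{thm:ft}
Let $\delta\le1/N$. For every $H\in(0,\infty]$, the optimal excess loss with fine-tuning is $\min\{L\DU/\sqrt m,\ \alpha_0\}$, up to a factor $O(\sqrt{\log(1/\delta)})$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Each owner running SGD alone attains $O(L\DU/\sqrt m)$. For the other entry, let $f_{\calS_j}$ be the empirical loss of owner $j$. Fix $x_0\in\X$, set $\lambda=L/(\DX\sqrt m)$, and define
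\[
M_j(u)=\min_{(x,v)\in\X\times\U}\Big\{f_{\calS_j}(x,v)+\frac\lambda2\|x-x_0\|^2+\frac\lambda2\|v-u\|^2\Big\},
\qquad M=\frac1n\sum_jM_j .
\]
Let $\theta_j(u)=(x_j(u),v_j(u))$ be the minimizer. By standard properties of the Moreau envelope, $\theta_j$ is $1$-Lipschitz, and $M_j$ is convex and $\lambda$-smooth with gradient $\lambda(u-v_j(u))$. By strong convexity, replacing one record moves $\theta_j(u)$ by at most $2L/(\lambda m)$. Hence $\nabla M(u)$ has sensitivity $2L/N$, as if there were no personalized parameters.

Run $T$ steps of projected gradient descent on $M$ over $\U$ with step size $\tau/T$, where $\tau$ is chosen below and $T\ge2\lambda\tau$. Add Gaussian noise with $\sigma=6L\sqrt{T\log(1/\delta)}/(\eps N)$ to each gradient. Publish the average $\bar u$ of the resulting iterates, and let owner $j$ output $\theta_j(\bar u)$. This is joint-DP by Lemma~\ref{lem:gauss}.

Let $(x^*,u^*)$ minimize $f$. The bound for SGD on smooth functions \cite[proof of Theorem~6.3]{Bub15} gives
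\[
\E[M(\bar u)-M(u^*)]\le\frac{\DU^2}{2\tau}+\frac{\tau\ell\sigma^2}{T}.
\]
The average empirical loss of the outputs is at most $M(\bar u)$, and $\E M(u^*)\le\min f+\lambda\DX^2/2$.

For generalization, couple two neighboring runs with the same noise. Gradient steps on $M$ are non-expansive, so $\bar u$ moves by at most $2L\tau/N$. Thus $\theta_j(\bar u)$ moves by at most $2L/(\lambda m)+2L\tau/N$. By uniform stability \cite{BE02}, the expected generalization error of each owner is at most $L$ times this distance. The excess loss is therefore
\[
O\Big(\lambda\DX^2+\frac{L^2}{\lambda m}+\frac{\DU^2}\tau+\tau L^2\Big(\frac1N+\frac{\ell\log(1/\delta)}{\eps^2N^2}\Big)\Big).
\]
Choosing $\tau$ to balance the last two terms gives $O(\alpha_0\sqrt{\log(1/\delta)})$.

\emph{Lower bound.} The non-private bounds $cL\DX/\sqrt m$ and $cL\DU/\sqrt N$ hold as before. Now give all owners the same distribution, and take $h=-L\ip zu$ on a ball of diameter $\DU$. The vector $2\hat u_j/\DU$ is private in all records except the $m$ held by owner $j$. Lemma~\ref{lem:fp} in dimension $\ell$, with $M=N$ and $m_0=m$, gives every owner excess loss at least $c\min\{L\DU/\sqrt m,\beta\}$. The largest of these three bounds is at least $c\min\{L\DU/\sqrt m,\alpha_0\}$.
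\end{proof}

\end{document}
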